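\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Vj}{\mathbf{j}}
\newcommand{\Vz}{\mathbf{z}}
\newcommand{\Vv}{\mathbf{v}}
\newcommand{\Vw}{\mathbf{w}}
\newcommand{\Vh}{\mathbf{h}}
\newcommand{\Vu}{\mathbf{u}}
\newcommand{\VA}{\mathbf{A}}
\newcommand{\VP}{\mathbf{P}}
\newcommand{\VR}{\mathbf{R}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Transplanting Polyhedral Multi-Screens to Simple Screens and Closed Surfaces}
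\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the jump spaces of acoustic and electromagnetic scattering at polyhedral multi-screens without point contacts. Cut the multi-screen into the $N$ triangles of a fixed barycentric subdivision. We show that one constant $N\times N$ matrix, acting pointwise on the $N$ pieces of a density, splits each jump space into copies of nine model spaces and commutes with the surface curl and divergence. The multiplicities depend only on face numbers and Betti numbers. Consequently, every such multi-screen is a direct summand of a closed surface. If it is connected, has a free edge and has connected complement, then after a fixed subdivision it is isomorphic to a \emph{flat} screen.

We give two applications, both for connected complement. For shape-regular meshes that repeat one pattern on all $N$ triangles, Calder\'on preconditioning on a closed surface yields $h$-independent condition numbers for both Helmholtz problems, whatever the junctions. For tensor-product $hp$ elements generated by one locally quasi-uniform interval mesh, we construct bases in which the weakly singular, hypersingular and electric field matrices are well conditioned uniformly in mesh size, degree, aspect ratio and bounded wave number.
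\end{abstract}

\section{Introduction}

A multi-screen is an obstacle $\Gamma\subset\R^3$ assembled from thin panels, three or more of which may meet along a junction line. Acoustic scattering at $\Gamma$ with wave number $\kappa>0$ leads to the boundary value problems
\[
-\Delta U-\kappa^2U=0\ \text{ in }\R^3\setminus\Gamma,\qquad
U=g_D\quad\text{or}\quad\partial_{\mathbf n}U=f_N\ \text{ on }\Gamma,
\]
for a radiating field $U$. A perfectly conducting $\Gamma$ leads to the analogous Maxwell problem. The corresponding boundary integral equations (BIEs) are the weakly singular equation, the hypersingular equation and the electric field integral equation (EFIE). Our aim is to find out how far they differ from the BIEs of a surface without junctions, and to use the answer for preconditioning.

Without junctions, the theory is well developed. On closed surfaces, operators of opposite order give uniform preconditioners \cite{StW,SvV1,SvV2}. On screens parametrized over a disk, so do the exact inverses for the disk \cite{HJU}.

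For multi-screens, Claeys and Hiptmair \cite{ClH13,ClH16} identified the energy spaces as quotients, called jump spaces, and these were discretized in \cite{CGH}. Cools and Urz\'ua-Torres \cite{CUT}, whose paper is our starting point, represent discrete jumps by a redundant product of spaces on simple screens. They precondition it blockwise. For their ``type A'' geometries, and assuming certain stable projections, they obtain the bound $O((1+|\log h|)^2)$. One of those projections was constructed by Averseng \cite{Ave}. For the Laplace hypersingular equation on general polygonal multi-screens with quasi-uniform meshes, Averseng, Claeys and Hiptmair \cite{ACH} obtained $O(1+\log^2(H/h))$ by substructuring.

The product representation of \cite{CUT} breaks down when a junction ends inside a panel, and the reductions proposed there remove only part of its redundancy. This raises a structural question. Is the jump space of a general multi-screen a direct product of simple pieces, and if so, of which ones?

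We answer this in Section~\ref{sec:class} for all polyhedral multi-screens without point contacts. Nine pieces suffice, and the splitting is effected by a constant matrix (Theorem~\ref{thm:nine}). The multiplicities depend on the junctions only through face numbers and Betti numbers. As a result, densities can be transplanted to a closed surface and, under mild topological conditions, isomorphically to a flat screen (Theorem~\ref{thm:flat}). For example, an $18\times18$ matrix turns three triangles with a common edge into a flat pentagon.

A constant matrix involves no cut-off or interpolation. It therefore preserves every discretization that repeats one pattern on all triangles of the barycentric subdivision. In Section~\ref{sec:prec} we use this to transfer preconditioners, with a loss that is independent of the pattern (Theorem~\ref{thm:transfer}). In Section~\ref{sec:hp} we separate variables in the nine models and precondition all three BIEs on anisotropic tensor-product $hp$ meshes (Theorem~\ref{thm:hp}). These two theorems assume that $\R^3\setminus\Gamma$ is connected; Remark~\ref{rem:cavity} treats the other case.

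Several ideas come from elsewhere. Transplantation by constant matrices was introduced for isospectral problems by Buser and B\'erard \cite{Bus,Ber}. There it must intertwine Laplacians, whereas we only need equivalent norms, and this freedom is what makes the classification finite. The algebra is the classical three-subspace problem \cite{Gab,Eti}. When the first Betti number vanishes and $\Gamma$ is connected, our multiplicities form the flag $h$-vector, and the splitting is an analogue of the bases of face rings in \cite{Sta,Gar}. On manifolds, product decompositions of Sobolev spaces by means of extension operators are due to Ciesielski and Figiel \cite{CiF} and Dahmen and Schneider \cite{DaS}. We have not found the classification of jump spaces, or the reduction to flat screens, in the literature.

\section{Quotient-Space Setting}

\subsection{Geometry}

\begin{definition}[Polyhedral multi-screen, cf.\ \cite{ACH}]\label{def:ms}
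In this paper, a \emph{multi-screen} $\Gamma$ is the union of finitely many closed triangles that are faces of a conforming tetrahedral mesh of a neighbourhood of $\Gamma$. We exclude point contacts: two triangles with a common vertex must be linked by a chain of triangles in which neighbours share an edge at that vertex.
\end{definition}

This coarse triangulation is fixed and regarded as part of $\Gamma$. It has $f_0$ vertices, $f_1$ edges and $f_2$ triangles. An edge is \emph{free} if it lies in only one triangle. The real Betti numbers of $\Gamma$ are $b_0,b_1,b_2$. By Alexander duality, $\R^3\setminus\Gamma$ has first Betti number $b_1$, and it is connected if and only if $b_2=0$. Junctions of all three types in \cite{CUT} are allowed, as are closed and non-orientable surfaces.

\subsection{Jump Spaces}\label{ssec:jump}

Let $H^{-1}_\Gamma$ consist of the elements of $H^{-1}(\R^3)$ supported in $\Gamma$. We equip
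\begin{gather*}
X^0(\Gamma)=\{u\in(H^{-1}_\Gamma)^3:\curl u\in(H^{-1}_\Gamma)^3\},\\
X^1(\Gamma)=\{u\in(H^{-1}_\Gamma)^3:\dv u\in H^{-1}_\Gamma\},\qquad X^2(\Gamma)=H^{-1}_\Gamma
\end{gather*}
with their graph norms. They form the complex $X^0\xrightarrow{\curl}X^1\xrightarrow{\dv}X^2$ of dipole layers, currents and charges.

These are the jump spaces of \cite{ClH13,ClH16}. To see this, let $d=\nabla,\curl,\dv$ for $k=0,1,2$, with formal adjoint $\delta$. Send $U\in H(d,\R^3\setminus\Gamma)$ to the difference between the distribution $dU$ on $\R^3$ and the $L^2$ field $dU|_{\R^3\setminus\Gamma}$. This is a bounded map into $X^k$ with kernel $H(d,\R^3)$. It is onto: for $u\in X^k$ and $U=\delta(1-\Delta)^{-1}u$, both $U$ and $dU-u$ lie in $L^2$. Hence
\[
X^k(\Gamma)\cong H(d,\R^3\setminus\Gamma)/H(d,\R^3).
\]
In particular, $X^0\cong\widetilde H^{1/2}([\Gamma])$ and $X^2\cong\widetilde H^{-1/2}([\Gamma])$.

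\subsection{Weakly Singular, Hypersingular and Electric Field BIEs}

Let $\cG_\kappa(z)=e^{\imath\kappa|z|}/(4\pi|z|)$ and $V_\kappa(u,v)=\langle\cG_\kappa*u,\bar v\rangle$. The BIEs on $X^k(\Gamma)$ have the sesquilinear forms
\begin{align*}
\mathsf a^0_\kappa(u,v)&=V_\kappa(\curl u,\curl v)-\kappa^2V_\kappa(u,v)&&\text{(hypersingular)},\\
\mathsf a^1_\kappa(u,v)&=V_\kappa(\dv u,\dv v)-\kappa^2V_\kappa(u,v)&&\text{(EFIE)},\\
\mathsf a^2_\kappa(u,v)&=V_\kappa(u,v)&&\text{(weakly singular)}.
\end{align*}
We use three standard properties of the Newton potential. The form $V_0$ is an equivalent inner product on $H^{-1}_\Gamma$. The difference $V_\kappa-V_0$ is compact. Finally, $V_\kappa$ is norm continuous in $\kappa\ge0$.

\section{Classification of Jump Spaces}\label{sec:class}

\subsection{Folding a multi-screen}

Let $Q=(0,1)^2$ and $T=\{(x,y)\in Q:y<x\}$. The sides of $T$ are
\[
s_0=\{x=1\},\qquad s_1=\{x=y\},\qquad s_2=\{y=0\},
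\]
and $d_i$ denotes the distance to $s_i$.

The barycentric subdivision of $\Gamma$ has $N=6f_2$ triangles, which we call \emph{chambers}. A chamber $c$ corresponds to a flag (vertex $\subset$ edge $\subset$ triangle). Let $\Phi_c:\overline T\to c$ send $(0,0)$, $(1,0)$, $(1,1)$ to the vertex, the midpoint of the edge and the centroid of the triangle. We allow two choices, always made in the same way for all chambers. Either $\Phi_c$ is affine, or it is the restriction of the bilinear map from $Q$ onto the convex quadrilateral formed by the two chambers with the same vertex and triangle.

Write $c\sim_ic'$ if the two flags agree except possibly in dimension $i$. This holds exactly when $\Phi_c=\Phi_{c'}$ on $s_i$. A junction of $m$ panels gives classes of $\sim_2$ with $m$ elements. Set
\begin{align*}
L_i&=\{a\in\R^N: a\text{ is constant on each class of }\sim_i\},\\
M_i&=L_i^\perp=\{a\in\R^N:a\text{ sums to zero on each class of }\sim_i\}.
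\end{align*}
A function on $\Gamma$ folds into a field on $T$ with $N$ components. Continuity says that its values on $s_i$ lie in $L_i$. Kirchhoff's law for jumps, with each chamber oriented by $\Phi_c$, says that they lie in $M_i$.

\begin{definition}[Triples]
A \emph{triple} $M=(E;M_0,M_1,M_2)$ is a Euclidean space $E$ with three subspaces. We write $M^\perp$ for the triple of orthogonal complements. A \emph{morphism} $M\to M'$ is a linear map $E\to E'$ taking each $M_i$ into $M_i'$. The triples defined above are denoted $M_\Gamma$ and $L_\Gamma=M_\Gamma^\perp$.
\end{definition}

\subsection{A first attempt, and a change of perspective}

One side is easy to decouple. At a triple junction, write the three jumps as
\[
(1,-1,0)\,w_1+(1,1,-2)\,w_2+(1,1,1)\,w_3.
\]
Then $w_1$ and $w_2$ are unconstrained, while $w_3$ vanishes on the junction. An orthogonal basis could do this for all three sides only if the orthogonal projections onto the $M_i$ commuted. They fail to commute even when $\Gamma$ is one triangle.

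For equivalence of norms, however, any basis will do. We may then use the following classical result; see \cite{Gab} or \cite[Section~6.3]{Eti}.

\begin{proposition}[Three-subspace theorem]\label{prop:three}
Every triple is isomorphic to a direct sum of copies of nine triples:
\begin{itemize}
\item for each $\omega\subset\{0,1,2\}$, the \emph{line} $E=\R$, with $M_i=\R$ for $i\in\omega$ and $M_i=0$ otherwise;
\item the \emph{plane} $E=\R^2$, with $M_0=\R(1,0)$, $M_1=\R(1,1)$ and $M_2=\R(0,1)$.
\end{itemize}
\end{proposition}

All nine describe scalar problems on a square. For $\alpha,\beta\subset\{0,1\}$, let $H^1_{\alpha\beta}$ consist of the $w\in H^1(Q)$ that vanish for $x\in\alpha$ and for $y\in\beta$. The fold
\begin{equation}\label{eq:fold}
w\mapsto\bigl(w(x,y),\,w(y,x)\bigr),\qquad(x,y)\in T,
\end{equation}
turns these conditions into a triple $M^{\alpha\beta}$ in $\R^2$. Here $M_1=\R(1,1)$, and $M_0,M_2$ are coordinate subspaces. For $\alpha=\emptyset$ and $\beta=\{0,1\}$ we get the plane. For $\alpha=\beta$, the symmetric and the antisymmetric functions give two lines, and the four choices of $\alpha$ give all eight.

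\subsection{Folded jump spaces}

Fields take values in the complexification of $E$. For a triple $M$, set
\[
\cH^0(M)=L^2(T;E),\qquad\cH^1(M)=\{u\in H^1(T;E):u|_{s_i}\in M_i\text{ for all }i\},
\]
and define $\cH^{1/2}(M)$ by the norm
\[
\|u\|^2_{\cH^{1/2}(M)}=\|u\|^2_{H^{1/2}(T)}+\sum_{i=0}^2\int_T\frac{\dist(u,M_i)^2}{d_i}.
\]
By Lemma~\ref{lem:interp} in the appendix, $\cH^{1/2}(M)=[\cH^0(M),\cH^1(M)]_{1/2}$, and the fields in $\cH^1(M)$ that are smooth on $\overline T$ are dense there. We put
\[
\cX^0(M)=\cH^{1/2}(M),\qquad\cX^2(M)=\cH^{1/2}(M^\perp)'.
\]
For $\Vz\in L^2(T;E)^2$, let $\dv\Vz$ be the functional $v\mapsto-\int_T\Vz\cdot\nabla v$ on $\cH^1(M^\perp)$. Let $\cZ(M)$ consist of the $\Vz$ with $\dv\Vz\in\cX^2(M)$, with the graph norm. Writing $\rot\phi=(\partial_y\phi,-\partial_x\phi)$, we define a space of distributions on $T$ by
\[
\cX^1(M)=\rot\cX^0(M)+\cZ(M).
\]
It carries the quotient norm of $\cX^0\times\cZ$.

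If $\phi\in\cX^0(M)$ and $\rot\phi\in L^2$, the weighted integrals force $\phi\in\cH^1(M)$. Integration by parts then gives $\rot\phi\in\cZ(M)$ and $\dv\rot\phi=0$. So $\dv(\rot\phi+\Vz):=\dv\Vz$ is well defined, and we have a complex $\cX^0\xrightarrow{\rot}\cX^1\xrightarrow{\dv}\cX^2$.

These definitions respect direct sums. Moreover, \emph{a morphism $F:M\to M'$, applied pointwise, is bounded on all three spaces and commutes with $\rot$ and $\dv$}. For $\cX^2$ and $\cZ$, this holds because $F^{\mathsf T}$ is a morphism $M'^\perp\to M^\perp$.

We return to $\Gamma$ through the following maps, first defined on $L^2$ fields:
\begin{gather*}
\langle J^0\phi,\Vv\rangle=\sum_c\int_T\phi_c\,(\Vv\circ\Phi_c)\cdot(\partial_x\Phi_c\times\partial_y\Phi_c),\\
\langle J^1\Vz,\Vv\rangle=\sum_c\int_T(\Vv\circ\Phi_c)\cdot D\Phi_c\,\Vz_c,\qquad
\langle J^2\rho,v\rangle=\sum_c\int_T\rho_c\,(v\circ\Phi_c).
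\end{gather*}
One current plays a special role. In the plane, let
\begin{equation}\label{eq:h}
\psi(x,y)=(y,x)\in\R^2,\qquad\Vh=\rot\psi .
\end{equation}
The tangential derivative of $\psi$ on each $s_i$ lies in $M_i$, so $\Vh\in\cZ$ and $\dv\Vh=0$. However, $\Vh\notin\rot\cX^0$. Indeed, for $\psi+(a,a')$ the conditions on $s_2,s_1,s_0$ read $a=0$, $a=a'$ and $a'=-1$.

\subsection{The classification}

\begin{theorem}\label{thm:nine}
Let $\Gamma$ be a multi-screen as in Definition~\ref{def:ms}. Let $\widehat M$ be the orthogonal direct sum of $b_1$ planes and $n_\omega$ lines of each type $\omega$, where
\begin{equation}\label{eq:mult}
\begin{gathered}
n_\emptyset=b_0,\qquad n_i=f_i-b_0\quad(i=0,1,2),\qquad n_{012}=b_2,\\
n_{01}=f_1-f_0+b_0-b_1,\quad n_{02}=2f_2-f_0+b_0-b_1,\quad n_{12}=2f_2-f_1+b_0-b_1 .
\end{gathered}
\end{equation}
\begin{enumerate}
\item[(i)] There is a real $N\times N$ matrix $G$ that is an isomorphism $\widehat M\to M_\Gamma$. No other multiplicities are possible.
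\item[(ii)] The maps $J^kG:\cX^k(\widehat M)\to X^k(\Gamma)$, $k=0,1,2$, are isomorphisms. They carry $\rot$ to $\curl$ and $\dv$ to $\dv$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take any decomposition given by Proposition~\ref{prop:three}, with $n_\omega$ lines and $n_*$ planes. For $I\subset\{0,1,2\}$, let $\ell_I$ be the codimension of $\sum_{i\in I}M_i$. Adding over the summands gives
\[
\ell_I=\sum_{\omega\cap I=\emptyset}n_\omega+\max(2-|I|,0)\,n_* .
\]
On the other hand, $\ell_I=\dim\bigcap_{i\in I}L_i$ counts the classes of the equivalence relation generated by the $\sim_i$ with $i\in I$. Since there are no point contacts,
\[
\ell_{012}=b_0,\quad\ell_{12}=f_0,\quad\ell_{02}=f_1,\quad\ell_{01}=f_2,\quad\ell_2=2f_1,\quad\ell_1=\ell_0=3f_2,\quad\ell_\emptyset=6f_2 .
\]
We solve these equations in the order listed. For $|\omega|\le2$ this gives \eqref{eq:mult} with $n_*$ in place of $b_1$. The last equation gives
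\[
n_{012}=f_0-f_1+f_2-b_0+n_* .
\]
Now $n_{012}=\dim(M_0\cap M_1\cap M_2)$. This intersection is the space of $2$-cycles of the barycentric subdivision, so $n_{012}=b_2$. Euler's formula $f_0-f_1+f_2=b_0-b_1+b_2$ then yields $n_*=b_1$. This proves (i).

Part (ii) follows from (i) and Proposition~\ref{prop:ident} in the appendix, which shows that the $J^k$ form an isomorphism of complexes $\cX^k(M_\Gamma)\to X^k(\Gamma)$.
\end{proof}

In particular, $M_\Gamma$ splits into scalar problems on a triangle if and only if $b_1=0$.

\subsection{Flat and closed models}

A \emph{transplantation} from $\Gamma$ to another multi-screen $\Sigma$ is a morphism $M_\Gamma\to M_\Sigma$. Through the $J^k$, it induces bounded maps $X^k(\Gamma)\to X^k(\Sigma)$ that commute with $\curl$ and $\dv$.

\begin{theorem}\label{thm:flat}
Let $\Gamma$ be a multi-screen as in Definition~\ref{def:ms}.
\begin{enumerate}
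\item[(i)] There is an invertible transplantation from $\Gamma$ to $\Sigma$, that is, an isomorphism of their triples, if and only if they have the same numbers $f_0,f_1,f_2,b_0,b_1$.
\item[(ii)] Suppose that $\Gamma$ and $\R^3\setminus\Gamma$ are connected and that $\Gamma$ has a free edge. After finitely many subdivisions of its coarse triangulation, there is an invertible transplantation from $\Gamma$ to a flat convex polygon with $b_1$ triangular holes.
\item[(iii)] There are a closed orientable polyhedral surface $\Sigma$, possibly disconnected, and transplantations $F$ from $\Gamma$ to $\Sigma$ and $R$ from $\Sigma$ to $\Gamma$ with $RF=I$. Any such surface with $b_j(\Sigma)\ge b_j(\Gamma)$ for $j=0,1,2$ will do, once it is suitably subdivided.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By \eqref{eq:mult} and Euler's formula, the five numbers and the nine multiplicities determine each other.

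(ii) Put $B=2f_1-3f_2$ and $K=f_0-B$. For a planar triangulation, these count the boundary and the interior vertices. We use two operations, both of which preserve Definition~\ref{def:ms}.
\begin{itemize}
\item Bisecting a free edge and its triangle adds $(1,2,1)$ to $(f_0,f_1,f_2)$. It raises $B$ by one and fixes $K$.
\item Inserting a vertex in a triangle adds $(1,3,2)$. It raises $K$ by one and fixes $B$.
\end{itemize}
We may therefore assume $B\ge3b_1+3$ and $K\ge0$.

Take a convex $(B-3b_1)$-gon with $b_1$ disjoint triangular holes in its interior. Triangulate it without new vertices, and then insert $K$ vertices. The result satisfies Definition~\ref{def:ms}, as one sees by extending the triangulation to a larger polygon and forming the double cone. It has the same $B$, $f_0$, $b_0$ and $b_1$ as $\Gamma$. Since $b_2(\Gamma)=0$, it also has the same Euler characteristic. These data determine $f_1$ and $f_2$, so (i) applies.

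(iii) Closed surfaces with arbitrarily large Betti numbers arise as boundaries of unions of lattice cubes. If $b_j(\Sigma)\ge b_j(\Gamma)$ for all $j$, then $n_\emptyset$, $n_*$ and $n_{012}$ are at least as large for $\Sigma$ as for $\Gamma$. Inserting a vertex in $\Sigma$ raises $(n_0,n_1,n_2,n_{01},n_{02},n_{12})$ by $(1,3,2,2,3,1)$. After finitely many insertions, $M_\Gamma$ is thus isomorphic to a direct summand of $M_\Sigma$. Let $F$ and $R$ be the inclusion and the projection.
\end{proof}

Three triangles with a common edge have $(f_0,f_1,f_2)=(5,7,3)$, and so does a triangulated convex pentagon. This is the example from the introduction. For every contractible $\Gamma$, the surface $\Sigma$ can be the boundary of a cube.

\section{Calder\'on Preconditioning by Transplantation}\label{sec:prec}

\subsection{Discrete inf-sup conditions}

For the EFIE we need a condition on the discrete space. A finite-dimensional space $X_h\subset X^1(\Gamma)$ has \emph{lifting constant} $C_L$ if for each $u\in X_h$ there is $z\in X_h$ with
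\begin{equation}\label{eq:lift}
\dv z=\dv u,\qquad\|z\|_{L^2(\Gamma)}\le C_L\|\dv u\|_{X^2}.
\end{equation}
The next lemma combines the splitting argument for the EFIE \cite{HiS} with a coercivity argument familiar from inverse scattering \cite{KiG}.

\begin{lemma}\label{lem:infsup}
Let $\R^3\setminus\Gamma$ be connected and $\kappa>0$. For $k=0,2$, the form $\mathsf a^k_\kappa$ satisfies an inf-sup condition on every finite-dimensional subspace of $X^k(\Gamma)$, with a constant depending only on $\Gamma$ and $\kappa$. For $k=1$, the same holds on subspaces satisfying \eqref{eq:lift}, with a constant that also depends on $C_L$.
\end{lemma}

\begin{proof}
We first show that $\operatorname{Im}\mathsf a^k_\kappa(u,u)=0$ implies $u=0$. Since
\[
\operatorname{Im}V_\kappa(u,u)=\frac{\kappa}{16\pi^2}\int_{|\theta|=1}|\hat u(\kappa\theta)|^2\,d\theta,
\]
the number $\operatorname{Im}\mathsf a^k_\kappa(u,u)$ is a nonzero multiple of the integral of $|\theta\cdot\hat u|^2$, $|\theta\times\hat u|^2$ or $|\hat u|^2$, for $k=0,1,2$. Up to constants, these are the squared far fields of $\dv w$, $\curl w$ and $w$, where $w=\cG_\kappa*u$.

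If the far field is zero, the potential vanishes off $\Gamma$ by Rellich's lemma and unique continuation. Being in $L^2_{\rm loc}$, it is zero. For $k=2$ this gives $u=0$. For $k=0,1$, the identity $u=\curl\curl w-\nabla\dv w-\kappa^2w$ shows that $u\in L^2$. As $u$ is supported in a null set, again $u=0$.

Suppose now that the lemma fails. Then there are admissible spaces $X_n$ and unit vectors $u_n\in X_n$ with $\|\mathsf a^k_\kappa(u_n,\cdot)\|_{X_n'}\to0$. We may assume $u_n\rightharpoonup u$. The imaginary part of the form is compact, so $\operatorname{Im}\mathsf a^k_\kappa(u,u)=0$ and $u=0$.

For $k=2$, we obtain $V_0(u_n,u_n)=\mathsf a^2_\kappa(u_n,u_n)+o(1)\to0$, a contradiction.

For $k=0$, Proposition~\ref{prop:ident} shows that $u_n$ is bounded in $L^2(\Gamma)$, which embeds compactly in $H^{-1}_\Gamma$. So $u_n\to0$ in $H^{-1}$, and $V_0(\curl u_n,\curl u_n)\to0$ as before. This is again a contradiction.

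For $k=1$, choose $z_n$ by \eqref{eq:lift}. This sequence is bounded in $X^1$ and relatively compact in $H^{-1}$, so $V_\kappa(u_n,z_n)\to0$. Testing with $z_n$ gives $\dv u_n\to0$ in $H^{-1}$. Testing with $u_n$ then gives $u_n\to0$ in $H^{-1}$, the final contradiction.
\end{proof}

\subsection{Condition number estimates}

A \emph{pattern} is any finite-dimensional subspace $Y$ of $L^2(T)$, or of $L^2(T)^2$ if $k=1$. It defines the discrete space
\[
X^k_Y(\Gamma)=J^k\bigl(Y^N\cap\cX^k(M_\Gamma)\bigr).
\]
Suppose that $Y$ is a Lagrange, Raviart--Thomas or discontinuous space on a mesh of $T$. Then $X^k_Y(\Gamma)$ is the usual conforming boundary element space on the mesh obtained by copying it into each chamber, with Kirchhoff's law at the junctions. We work in the jump space itself, so no single-trace nullspace arises.

A transplantation only forms linear combinations of components. Hence it maps $X^k_Y(\Gamma)$ into $X^k_Y(\Sigma)$, with a norm bound independent of $Y$.

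\begin{theorem}\label{thm:transfer}
Let $\R^3\setminus\Gamma$ be connected and $\kappa>0$. Let $F$ and $R$ be transplantations between $\Gamma$ and $\Sigma$ with $RF=I$, as in any part of Theorem~\ref{thm:flat}. Let $Y$ be a pattern. If $k=1$, assume that $X^1_Y(\Sigma)$ has lifting constant $C_L$.

Let $\VP_\Sigma$ be a Hermitian positive definite matrix such that
\[
c_1\|w\|^2_{X^k(\Sigma)}\le\Vw^*\VP_\Sigma^{-1}\Vw\le c_2\|w\|^2_{X^k(\Sigma)}
\]
for all $w\in X^k_Y(\Sigma)$ with coefficient vector $\Vw$. Let $\VA$ be the Galerkin matrix of $\mathsf a^k_\kappa$ on $X^k_Y(\Gamma)$, let $\VR$ represent $R$, and put $\VP=\VR\VP_\Sigma\VR^*$. Then
\[
\kappa_{sp}(\VP\VA)\le\operatorname{cond}_2(\VP^{1/2}\VA\VP^{1/2})\le C\,\frac{c_2}{c_1},
\]
where $\kappa_{sp}$ is the ratio of the extreme moduli of the eigenvalues. The constant $C$ depends only on $\Gamma,\Sigma,F,R,\kappa$ and, if $k=1$, on $C_L$.
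\end{theorem}

\begin{proof}
We use the fictitious space argument \cite{Nep}. Since $\VR$ is surjective,
\[
\Vu^*\VP^{-1}\Vu=\min\{\Vw^*\VP_\Sigma^{-1}\Vw:\VR\Vw=\Vu\}.
\]
Every competitor satisfies $\|u\|\le\|R\|\,\|w\|$, and $w=Fu$ is one of them. Therefore
\[
c_1\|R\|^{-2}\|u\|^2_{X^k(\Gamma)}\le\Vu^*\VP^{-1}\Vu\le c_2\|F\|^2\|u\|^2_{X^k(\Gamma)} .
\]
For $k=1$, condition \eqref{eq:lift} passes to $\Gamma$, because $Rz$ is a lifting for $u$ whenever $z$ is one for $Fu$. Continuity of $\mathsf a^k_\kappa$ and Lemma~\ref{lem:infsup} now confine the singular values of $\VP^{1/2}\VA\VP^{1/2}$ to an interval $[c/c_2,\,C/c_1]$. This matrix is similar to $\VP\VA$.
\end{proof}

For the two acoustic equations, Theorem~\ref{thm:transfer} assumes nothing about $Y$. To obtain a concrete method, we take $\Sigma$ closed, so that $X^0(\Sigma)\cong H^{1/2}(\Sigma)$ and $X^2(\Sigma)\cong H^{-1/2}(\Sigma)$. Stevenson and van Veneti\"e \cite{SvV1,SvV2} build $\VP_\Sigma$ from the Laplace integral operator of opposite order, stabilized on constants if necessary, and from sparse matrices. They prove that $c_2/c_1$ is bounded for fixed degree on all uniformly shape-regular conforming triangulations. This gives the following.

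\begin{corollary}\label{cor:cald}
Let $\R^3\setminus\Gamma$ be connected, $\kappa>0$ and $k\in\{0,2\}$. Use affine chamber maps, and patterns of continuous ($k=0$) or discontinuous ($k=2$) piecewise polynomials of fixed degree on uniformly shape-regular triangulations of $T$. With $\Sigma$ from Theorem~\ref{thm:flat}(iii) and its Calder\'on preconditioner $\VP_\Sigma$ from \cite{SvV1,SvV2}, the number $\kappa_{sp}(\VR\VP_\Sigma\VR^*\VA)$ is bounded independently of the mesh.
\end{corollary}

\section{Diagonal Preconditioning on Anisotropic $hp$ Meshes}\label{sec:hp}

Edge singularities call for strongly anisotropic elements and high degrees. We now treat these by separating variables in the nine models. Throughout this section the chamber maps are bilinear.

\subsection{Discrete spaces}

Let $\cS$ be the space of continuous piecewise polynomials on a mesh of $[0,1]$ with element lengths $h_l$ and degrees $p_l\ge1$. Let $\dot\cS$ be the space of their derivatives.

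\begin{assumption}\label{ass:mesh}
For neighbouring elements, the numbers $h_l/p_l^2$ differ by at most a factor $\gamma$.
\end{assumption}

This covers algebraic grading with a fixed exponent, and geometric grading with a fixed ratio and constant or linearly growing degrees. The aspect ratios of the tensor-product cells are unbounded. From now on, the constants hidden in $\lesssim$ and $\simeq$ depend only on $\Gamma$, $G$ and $\gamma$.

For a triple $M$, let $\sigma$ be the orthogonal reflection of $E$ with fixed space $M_1$. We extend fields from $T$ to $Q$ by
\begin{equation}\label{eq:unfold}
\phi(y,x)=\sigma\phi(x,y),\quad(j_1,j_2)(y,x)=-(\sigma j_2,\sigma j_1)(x,y),\quad\rho(y,x)=-\sigma\rho(x,y).
\end{equation}
For $k=0,1,2$, let $\cX^k_h(M)$ consist of the fields in $\cX^k(M)$ whose extensions have components in
\[
\cS\otimes\cS,\qquad(\cS\otimes\dot\cS)\times(\dot\cS\otimes\cS),\qquad\dot\cS\otimes\dot\cS,
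\]
respectively. Then $X^k_h(\Gamma)=J^k\cX^k_h(M_\Gamma)$ is the standard conforming tensor-product space on the $3f_2$ quadrilaterals of $\Gamma$.

\subsection{Implementation}\label{ssec:impl}

The matrix $G$ need not intertwine the two reflections, so it can create kinks along the diagonal of $Q$. We avoid this by transplanting degrees of freedom.

The Gauss--Lobatto points of all elements define a grid on $Q$. The degrees of freedom are the nodal values ($k=0$), the fluxes through grid edges ($k=1$) and the cell integrals ($k=2$). By \eqref{eq:unfold}, we only need those in $\overline T$ and the integrals over the diagonal cells. Values at diagonal nodes lie in $M_1$, and integrals over diagonal cells lie in $M_1^\perp$.

Define $G_h:\cX^k_h(\widehat M)\to\cX^k_h(M_\Gamma)$ by applying $G$ to each of these degrees of freedom. For a diagonal cell, apply afterwards the orthogonal projection $P^\perp$ onto $M_1^\perp$.

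\begin{proposition}\label{prop:Gh}
The maps $G_h$ are invertible and commute with $\rot$ and $\dv$. Under Assumption~\ref{ass:mesh},
\[
\|G_h\phi\|_{\cX^0}\simeq\|\phi\|_{\cX^0},\qquad\|G_h\Vj\|_{L^2}\simeq\|\Vj\|_{L^2},\qquad\|G_h\rho\|_{\cX^2}\simeq\|\rho\|_{\cX^2}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:Gh}. We now construct the bases in three steps, using fast diagonalization \cite{LRT}.

\begin{enumerate}
\item For each $\alpha\subset\{0,1\}$, let $\cS_\alpha$ consist of the functions in $\cS$ that vanish on $\alpha$. Compute the singular value decomposition of $D_\alpha=d/dx:\cS_\alpha\to\dot\cS$ in the $L^2$ inner product. By Poincar\'e's inequality, the nonzero singular values are at least $\pi/2$.

\item Each summand of $\cX^\bullet_h(\widehat M)$ is a scalar complex
\begin{equation}\label{eq:square}
\cS_\alpha\otimes\cS_\beta\xrightarrow{\rot}(\cS_\alpha\otimes\dot\cS)\times(\dot\cS\otimes\cS_\beta)\xrightarrow{\dv}\dot\cS\otimes\dot\cS,
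\end{equation}
or one of its two symmetry classes when $\alpha=\beta$. With discrete $L^2$ adjoints,
\[
\rot^*\rot=D_\alpha^*D_\alpha\otimes I+I\otimes D_\beta^*D_\beta,\qquad
\dv\dv^*=D_\alpha D_\alpha^*\otimes I+I\otimes D_\beta D_\beta^* .
\]
Products of singular vectors, symmetrized or antisymmetrized for the lines, give $L^2$-orthonormal eigenbases $(\phi_a)$ of $\cX_h^0(\widehat M)$ and $(\rho_r)$ of $\cX^2_h(\widehat M)$. Call the eigenvalues $\mu_a^2$ and $\nu_r^2$. For $\nu_r>0$, put $\Vz_r=\nu_r^{-2}\dv^*\rho_r$. These fields are orthogonal, with $\dv\Vz_r=\rho_r$ and $\|\Vz_r\|_{L^2}=1/\nu_r$.

\item Let $\Vh_1,\dots,\Vh_{b_1}$ be the currents \eqref{eq:h} of the planes. Apply $J^kG_h$ to the families
\begin{equation}\label{eq:bases}
\begin{aligned}
k=0:&\quad(1+\mu_a)^{-1/2}\phi_a;\\
k=1:&\quad\kappa^{-1}\mu_a^{-1/2}\rot\phi_a\ \ (\mu_a>0),\qquad\kappa^{-1}\Vh_l,\qquad\nu_r^{1/2}\Vz_r\ \ (\nu_r>0);\\
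k=2:&\quad(1+\nu_r)^{1/2}\rho_r .
\end{aligned}
\end{equation}
\end{enumerate}

The family for $k=1$ is a basis by the K\"unneth formula. Indeed, $D_\alpha$ has a kernel only for $\alpha=\emptyset$ and a cokernel only for $\alpha=\{0,1\}$, both spanned by the constants. Among the nine models, only the plane therefore has middle cohomology, and it is spanned by $\Vh$.

With $n=\dim\cS$, there are $O(Nn^2)$ unknowns. The change of basis costs $O(Nn^3+N^2n^2)$ operations and involves no singular integrals.

\subsection{Condition number estimates}

\begin{proposition}\label{prop:riesz}
Under Assumption~\ref{ass:mesh}, and with $\kappa=1$ in \eqref{eq:bases}, the $X^k(\Gamma)$ norm on $X^k_h(\Gamma)$ is uniformly equivalent to the Euclidean norm of the coefficients. Moreover, $X^1_h(\Gamma)$ has lifting constant $C_L\lesssim1$.
\end{proposition}

\begin{proof}
For $k=0,2$, Proposition~\ref{prop:Gh} allows us to work in \eqref{eq:square}. Lemma~\ref{lem:proj} provides projections $\Pi_\alpha$ onto $\cS_\alpha$ that are uniformly bounded on $L^2(0,1)$ and on the space $H^1_\alpha$ of $H^1$ functions vanishing on $\alpha$.

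\emph{Case $k=0$.} The projection $\Pi_\alpha\otimes\Pi_\beta$ is bounded on $L^2(Q)$ and on $H^1_{\alpha\beta}$. On its range, these two norms have the coefficient weights $1$ and $1+\mu_a^2$. Interpolating both the projection and the inclusion gives
\[
\Bigl\|\sum c_a\phi_a\Bigr\|^2_{\cX^0}\simeq\sum(1+\mu_a)|c_a|^2 .
\]

\emph{Case $k=2$.} Set $\dot\Pi_\alpha u'=(\Pi_\alpha u)'$ for $u\in H^1_\alpha$, and also $\dot\Pi_\alpha1=1$ if $\alpha=\{0,1\}$. This defines an $L^2$-bounded projection onto $\dot\cS$. Put
\[
\Pi^1=(\Pi_\alpha\otimes\dot\Pi_\beta,\ \dot\Pi_\alpha\otimes\Pi_\beta),\qquad\Pi^2=\dot\Pi_\alpha\otimes\dot\Pi_\beta .
\]
Up to the sign of one coordinate, $(M^{\alpha\beta})^\perp$ is the triple of the complementary sets $\alpha^c,\beta^c$. So let $\|\cdot\|_{-1}$ be the dual norm of $H^1_{\alpha^c\beta^c}$. For $\rho_h=\sum c_r\rho_r$, define
\[
\|\rho_h\|^2_{-1,h}=\sum\frac{|c_r|^2}{1+\nu_r^2}=\min\bigl\{\|w\|^2_{L^2}+\|\Vz\|^2_{L^2}:\rho_h=w+\dv\Vz\bigr\},
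\]
where the minimum is over discrete $w$ and $\Vz$. Clearly $\|\rho_h\|_{-1}\le\|\rho_h\|_{-1,h}$.

Given $\rho\in L^2(Q)$, solve $w-\Delta w=\rho$ weakly in $H^1_{\alpha^c\beta^c}$, and put $\Vz=-\nabla w$. Expansion in sines and cosines shows that $z_1\in H^1_\alpha\otimes L^2$ and $z_2\in L^2\otimes H^1_\beta$. Hence $\Pi^2\rho=\Pi^2w+\dv\Pi^1\Vz$, and
\[
\|\Pi^2\rho\|_{-1,h}\lesssim\|w\|_{H^1}=\|\rho\|_{-1}.
\]
Interpolating these two estimates with the $L^2$ bounds gives
\[
\Bigl\|\sum c_r\rho_r\Bigr\|^2_{\cX^2}\simeq\sum(1+\nu_r)^{-1}|c_r|^2 .
\]

\emph{Case $k=1$.} Write $\Vj=\rot G_h\phi+G_h\Vh+G_h\Vz$ according to the three families in \eqref{eq:bases}, with coefficient vectors $c^\phi,c^{\Vh},c^{\Vz}$. Here $\Vh$ denotes a combination of the $\Vh_l$. The previous cases and Proposition~\ref{prop:Gh} give
\[
\|G_h\phi\|_{\cX^0}\simeq|c^\phi|,\qquad\|G_h\Vh\|_{L^2}\lesssim|c^{\Vh}|,\qquad\|G_h\Vz\|_{L^2}\lesssim|c^{\Vz}|\simeq\|\dv\Vj\|_{\cX^2}.
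\]
This proves \eqref{eq:lift} and the upper bound for $\|\Vj\|_{\cX^1}$. It also reduces the lower bound to the case $\Vz=0$.

The rule defining $G_h$ also applies to the field $\psi$ in \eqref{eq:h}. The difference $G_h\psi-G\psi$ vanishes on $s_0$ and $s_2$, and lies in $M_1$ on $s_1$. Hence $G_h\Vh_l-G\Vh_l\in\rot\cX^0$. The space $\rot\cX^0$ is closed by Proposition~\ref{prop:ident}, and the fixed fields $G\Vh_l$ are independent modulo it. Passing to the quotient gives $|c^{\Vh}|\lesssim\|\Vj\|_{\cX^1}$.

It follows that $\|\rot G_h\phi\|_{\cX^1}\lesssim\|\Vj\|_{\cX^1}$. As $\rot$ has closed range, this bounds the distance from $G_h\phi$ to $\ker\rot$. That kernel consists of constants, so it is spanned by the $G_h\phi_a$ with $\mu_a=0$. The case $k=0$ now yields $|c^\phi|\lesssim\|\Vj\|_{\cX^1}$.
\end{proof}

\begin{theorem}\label{thm:hp}
Let $\R^3\setminus\Gamma$ be connected, let Assumption~\ref{ass:mesh} hold, and let $0<\kappa\le\kappa_0$. For $k=0,1,2$, let $\VA_\kappa$ be the Galerkin matrix of $\mathsf a^k_\kappa$ on $X^k_h(\Gamma)$ in the basis obtained from \eqref{eq:bases}. Then all singular values of $\VA_\kappa$ lie in $[1/C,C]$, where $C$ depends only on $\Gamma$, $G$, $\gamma$ and $\kappa_0$.
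\end{theorem}

\begin{proof}
For each fixed $\kappa>0$, this follows from Proposition~\ref{prop:riesz} and Lemma~\ref{lem:infsup}. It remains to prove uniformity in $\kappa$.

For $k=1$, write a discrete current as $\kappa^{-1}w+z$, where $z$ belongs to the third family and $\dv w=0$. Then $\VA_\kappa$ represents
\[
V_\kappa(\dv z,\dv z')-V_\kappa(w+\kappa z,\,w'+\kappa z').
\]
This expression extends to $\kappa=0$. There it is block diagonal, with one uniformly positive and one uniformly negative definite block.

The form $\mathsf a^2_0$ is coercive. So is $\mathsf a^0_0$, because $X^0$ embeds compactly in $H^{-1}$ and $\ker\curl$ has dimension $b_2=0$.

In all three cases, $\kappa\mapsto\VA_\kappa$ is norm continuous on $[0,\kappa_0]$, uniformly in the discretization. The infimum over all discretizations of the smallest singular value is therefore a positive continuous function on $[0,\kappa_0]$. It has a positive minimum. The upper bound follows in the same way.
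\end{proof}

In particular, for fixed $\kappa$ the Galerkin solutions are quasi-optimal in $X^k(\Gamma)$ on all these meshes, with no resolution condition.

\begin{remark}\label{rem:cavity}
If $\Gamma$ encloses cavities, fix a $\kappa>0$ at which $\mathsf a^k_\kappa$ has trivial kernel. Lemma~\ref{lem:infsup} then holds for all sufficiently late members of any asymptotically dense sequence of spaces, with a common $C_L$ if $k=1$. Indeed, the weak limit in its proof satisfies $\mathsf a^k_\kappa(u,\cdot)=0$ by density, so $u=0$, and the rest is unchanged. Theorems~\ref{thm:transfer} and~\ref{thm:hp} and Corollary~\ref{cor:cald} hold in the same sense, with constants depending on this $\kappa$.
\end{remark}

\section{Conclusions}

The jump spaces of a polyhedral multi-screen without point contacts are direct sums of nine models, with multiplicities fixed by five integers. Up to a constant matrix, junctions therefore produce no spaces beyond those already found on closed surfaces. For meshes with a repeated pattern, this gives Calder\'on preconditioners without logarithmic factors. For tensor-product $hp$ meshes, it gives uniformly well-conditioned bases for the acoustic and electromagnetic equations alike.

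There are three limitations. First, the discrete results do not cover meshes chosen independently on different chambers. Second, the constants depend on the coarse triangulation and on the transplantation matrices, and we have not estimated their growth with $N$ or with the wave number. Third, we report no numerical experiments, so the practical size of these constants remains to be assessed.

\appendix
\section{Auxiliary Lemmas}

\subsection{Norm equivalences}

We use the fractional Hardy inequality in two dimensions: for $a\in\overline T$,
\begin{equation}\label{eq:hardy}
\int_T\frac{|w(p)|^2}{|p-a|}\,dp\lesssim\|w\|^2_{H^{1/2}(T)} .
\end{equation}

\begin{lemma}[Gluing]\label{lem:glue}
For $u\in L^2(\Gamma)$ and $u_c=u\circ\Phi_c$,
\[
\|u\|^2_{L^2(\Gamma)}+\int_\Gamma\int_\Gamma\frac{|u(\xi)-u(\eta)|^2}{|\xi-\eta|^3}\simeq\|(u_c)\|^2_{\cH^{1/2}(L_\Gamma)} .
\]
\end{lemma}

\begin{proof}
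Split the double integral into pairs of chambers $c,c'$. Equal chambers give the $H^{1/2}(T)$ seminorms. Disjoint chambers are controlled by the $L^2$ norm.

If $c$ and $c'$ share only the vertex $\Phi_c(a)=\Phi_{c'}(a)$, then $|\Phi_c(p)-\Phi_{c'}(q)|\simeq|p-a|+|q-a|$. Their contribution is at most a multiple of $\int_T(|u_c|^2+|u_{c'}|^2)/|p-a|$, and \eqref{eq:hardy} applies.

If $c\sim_ic'$ and $c\ne c'$, then $|\Phi_c(p)-\Phi_{c'}(q)|\simeq|p-q|+d_i(p)$. Write
\[
u_c(p)-u_{c'}(q)=(u_c-u_{c'})(p)+\bigl(u_{c'}(p)-u_{c'}(q)\bigr).
\]
The second term is controlled by $|u_{c'}|_{H^{1/2}(T)}$. Since $\int_T(|p-q|+d_i(p))^{-3}dq\simeq1/d_i(p)$, the first gives a quantity equivalent to $\int_T|u_c-u_{c'}|^2/d_i$. Both inequalities follow, because $\dist((u_c),L_i)^2\simeq\sum_{c\sim_ic'}|u_c-u_{c'}|^2$.
\end{proof}

\begin{lemma}[Interpolation]\label{lem:interp}
For every triple $M$, we have $\cH^{1/2}(M)=[\cH^0(M),\cH^1(M)]_{1/2}$. The fields in $\cH^1(M)$ that are smooth on $\overline T$ are dense in $\cH^1(M)$.
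\end{lemma}

\begin{proof}
Both properties pass to isomorphic triples, direct sums and direct summands. By Proposition~\ref{prop:three}, it suffices to treat $M^{\alpha\beta}$. The fold \eqref{eq:fold} identifies $L^2(Q)$ and $H^1_{\alpha\beta}$ with $\cH^0$ and $\cH^1$. Density follows from sine and cosine series.

Apply \cite[Chapter~1, Theorem~11.7]{LiM} in each variable. It shows that the squared norm of $[L^2(Q),H^1_{\alpha\beta}]_{1/2}$ is equivalent to $\|w\|^2_{H^{1/2}(Q)}$ plus the integrals $\int_Q|w|^2/\dist(\cdot,s)$ over the Dirichlet sides $s$. On the half of $Q$ that meets $s$ only in a corner, such an integral is controlled by \eqref{eq:hardy}. On the other half, it gives a term for $s_0$ or $s_2$ in the $\cH^{1/2}$ norm. The proof of Lemma~\ref{lem:glue}, applied to the two halves of $Q$, supplies the term for $s_1$.
\end{proof}

\begin{proposition}\label{prop:ident}
The $J^k$ extend to isomorphisms $\cX^k(M_\Gamma)\to X^k(\Gamma)$ with $\curl J^0=J^1\rot$ and $\dv J^1=J^2\dv$. The range of $\rot$ is closed in $\cX^1(M_\Gamma)$.
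\end{proposition}

\begin{proof}
Write $M=M_\Gamma$ and $L=L_\Gamma$. From Theorem~\ref{thm:nine} we use only the algebraic part (i).

\emph{Charges.} The set $\Gamma$ is Ahlfors $2$-regular. By the trace theorem of \cite[Chapters~V and~VII]{JoW}, the trace maps $H^1(\R^3)$ boundedly onto the space normed by the left-hand side in Lemma~\ref{lem:glue}. That space is $\cH^{1/2}(L)$. The kernel of the trace is the closure of $C_c^\infty(\R^3\setminus\Gamma)$ \cite[Lemma~2.1]{Ave}. Its adjoint $J^2$ is therefore an isomorphism onto the annihilator of this kernel, which is $H^{-1}_\Gamma$.

\emph{Dipole layers: boundedness.} Clearly $\|J^0\phi\|_{H^{-1}}\lesssim\|\phi\|_{L^2}$. Let $\Phi_{c,l}$, $l=1,2,3$, be the components of $\Phi_c$. For a test field $\Vv$,
\[
\langle\curl J^0\phi,\Vv\rangle=\sum_{l=1}^3t_l\bigl(\phi,(v_l\circ\Phi_c)_c\bigr),\qquad
t_l(\phi,v)=\sum_c\int_T\phi_c\det(\nabla v_c,\nabla\Phi_{c,l}).
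\]
The form $t_l$ is bounded on $\cH^0(M)\times\cH^1(L)$. For $\phi\in\cH^1(M)$, integration by parts gives
\[
t_l(\phi,v)=\sum_c\int_Tv_c\,\rot\phi_c\cdot\nabla\Phi_{c,l}.
\]
The boundary terms cancel, because on $s_i$ the product of $v_c$ and the tangential derivative of $\Phi_{c,l}$ is constant on each class of $\sim_i$. So $t_l$ is also bounded on $\cH^1(M)\times\cH^0(L)$, and $\curl J^0=J^1\rot$ on $\cH^1(M)$.

By Lemma~\ref{lem:interp}, $t_l$ is bounded on $\cH^{1/2}(M)\times\cH^{1/2}(L)$. Together with the trace theorem, this shows that $J^0:\cX^0(M)\to X^0(\Gamma)$ is bounded. It is evidently injective.

\emph{Dipole layers: surjectivity.} By Section~\ref{ssec:jump}, each element of $X^0(\Gamma)$ is the jump of some $U\in H^1(\R^3\setminus\Gamma)$. For a tetrahedron $K$ of the surrounding mesh, let $u^K\in H^{1/2}(\partial K)$ be the trace of $U|_K$. Green's formula shows that the jump equals $J^0\phi$, where
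\[
\phi_c=-\sum_{K\supset c}\epsilon_{K,c}\,u^K\circ\Phi_c\in H^{1/2}(T).
\]
Here $\epsilon_{K,c}=\pm1$ according to whether the normal of $c$ points out of $K$ or into it.

Fix a class of $\sim_i$ and its common side. We may enlarge the class by the chambers of all other mesh faces containing this side, since the same formula gives $\phi_c=0$ for them. Each tetrahedron containing the side has exactly two chambers $c,c'$ there, with opposite signs. The sum of $\phi_c$ over the class is thus a sum of terms $\pm(u^K\circ\Phi_c-u^K\circ\Phi_{c'})$. By Lemma~\ref{lem:glue} for $\partial K$, these are square integrable with weight $1/d_i$. Hence $\phi\in\cX^0(M)$, and $J^0$ is an isomorphism.

\emph{Currents.} Set $J^1(\rot\phi+\Vz)=\curl J^0\phi+J^1\Vz$. This is well defined, because $\rot\phi+\Vz=0$ implies $\phi\in\cH^1(M)$. The definition of $\dv\Vz$ gives $\dv J^1=J^2\dv$, so $J^1$ is bounded. Testing near the interior of one chamber shows that it is injective.

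To prove surjectivity, let $u\in X^1(\Gamma)$ and write $\dv u=J^2\rho$. The constant fields in $\cH^1(L)$ are traces of functions that are locally constant near $\Gamma$, so $\rho$ annihilates them. By the Lax--Milgram lemma, there is $w\in\cH^1(L)$ with $\dv\nabla w=\rho$. After subtracting $J^1\nabla w$, we may assume $\dv u=0$.

Then $\mathbf H=\curl\cG_0*u$ lies in $L^2_{\rm loc}$ and satisfies $\curl\mathbf H=u$. Off $\Gamma$ it is smooth and curl-free. It thus defines a class in the first de Rham cohomology of $\R^3\setminus\Gamma$, which has dimension $b_1$.

If this class vanishes, then $\mathbf H=-\nabla U$ off $\Gamma$, with $U\in H^1(K)$ on each tetrahedron. The distribution $\nabla U+\mathbf H$ on $\R^3$ then belongs to $X^0(\Gamma)$ and has curl $u$. Hence $\curl X^0(\Gamma)$ has codimension at most $b_1$ in $\ker\dv$.

The $b_1$ planes supply the divergence-free currents $J^1G\Vh_l$ from \eqref{eq:h}. They are independent modulo $\curl X^0(\Gamma)$, because $J^1$ is injective and $J^0$ is surjective. So $\ker\dv$ lies in the range of $J^1$, and $J^1$ is an isomorphism. Finally, the range of the bounded operator $\rot$ has finite codimension in $\ker\dv$, and is therefore closed.
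\end{proof}

\subsection{Projections in one dimension}

We need three standard facts about the $p+1$ Gauss--Lobatto points of $[-1,1]$ \cite{BeM,Can}. All constants are independent of $p$.
\begin{enumerate}
\item[(G1)] Neighbouring gaps are comparable, and the two outer gaps are $\simeq p^{-2}$.
\item[(G2)] A polynomial of degree at most $p$ and its piecewise linear interpolant have equivalent $L^2$ norms and equivalent $H^1$ seminorms.
\item[(G3)] Polynomial interpolation $I_p$ is bounded in the $H^1$ seminorm. It is also bounded in $L^2$ on polynomials of degree at most $2p$.
\end{enumerate}
The next proof uses averaged Legendre projections, as in \cite{BPS}.

\begin{lemma}\label{lem:proj}
Under Assumption~\ref{ass:mesh}, there are projections $\Pi_\alpha:L^2(0,1)\to\cS_\alpha$ that are bounded on $L^2$ and on $H^1_\alpha$, with constants depending only on $\gamma$.
\end{lemma}

\begin{proof}
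On $(-1,1)$, expand $u=\sum a_nP_n$ in Legendre polynomials and put
\[
\mathcal Vu=\sum\eta_na_nP_n,\qquad\eta_n=\min\{1,\max\{0,2-n/p\}\}.
\]
This is an $L^2$ contraction. For the $H^1$ estimates, we may assume that $u$ is a polynomial. With $r_n=a_{n+1}+a_{n+3}+\cdots$, we have $\|u'\|^2=2\sum(2n+1)|r_n|^2$. By summation by parts, the corresponding numbers for $\mathcal Vu$ are
\[
\eta_{n+1}r_n+\sum_{m=n+2,n+4,\dots}(\eta_{m+1}-\eta_{m-1})r_m ,
\]
and
\[
(u-\mathcal Vu)(\pm1)=\sum_m(\pm1)^{m+1}(\eta_{m-1}-\eta_{m+1})r_m .
\]
Only $p\le m\le2p$ contribute. By Cauchy--Schwarz, both sums are at most $2\|u'\|/p$ in modulus, and the first vanishes for $n>2p$. Hence $\|(\mathcal Vu)'\|\lesssim\|u'\|$.

By (G3), $\pi=I_p\mathcal V$ is a projection onto polynomials of degree at most $p$, bounded in $L^2$ and in the $H^1$ seminorm. Transfer it to an element, and put $\varepsilon=h_l/p_l^2$. At each endpoint $t$, the estimate above and the polynomial inverse inequality give
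\[
|(u-\pi u)(t)|^2\lesssim\varepsilon\|u'\|^2,\qquad|\pi u(t)|^2\lesssim\varepsilon^{-1}\|u\|^2 .
\]
By (G1) and (G2), the nodal basis function $\lambda$ of $t$ satisfies $\|\lambda\|^2\simeq\varepsilon$ and $\|\lambda'\|^2\simeq\varepsilon^{-1}$ on this element.

Apply $\pi$ on each element. Replace the two nodal values at each interior breakpoint by their mean, and the values at $\alpha$ by zero. This defines the projection $\Pi_\alpha$. Neighbouring values of $\varepsilon$ are comparable, so the corrections are bounded in $L^2$, and also in $H^1$ when $u\in H^1_\alpha$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:Gh}}\label{app:Gh}

Hats refer to $\widehat M$.

\emph{Step 1: algebra.} Since $G\widehat M_i=M_i$, the map $G_h$ respects all side conditions, and its inverse is $(G^{-1})_h$. Fluxes of $\rot\phi$ are differences of nodal values, and cell integrals of $\dv\Vj$ are sums of fluxes. Commutation is therefore immediate, except on diagonal cells.

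Let $a$ be the total outflow through the two edges of a diagonal cell that lie in $\overline T$. By \eqref{eq:unfold}, the cell integral of $\dv\Vj$ is $a-\hat\sigma a=2\widehat P^\perp a$. Commutation follows from $P^\perp G\widehat P^\perp=P^\perp G$.

\emph{Step 2: reduction to lowest order.} Let $\bar\cS$ be the continuous piecewise linears on the Gauss--Lobatto grid. By (G1), it satisfies Assumption~\ref{ass:mesh} with a constant depending only on $\gamma$. For any triple, we identify the discrete spaces built from $\cS$ and from $\bar\cS$ through equal degrees of freedom, as in \cite{PKD}. We claim that this preserves all three norms up to constants.

Let $\iota:\cS\to\bar\cS$ be nodal interpolation, and put
\[
\Theta=I+(\iota-I)\Pi_\emptyset,\qquad\dot\Theta u'=(\Theta u)' .
\]
The operator $\Theta$ extends $\iota$. By (G2) and Lemma~\ref{lem:proj}, it is bounded on $L^2$ and on $H^1$. Moreover, $\Theta-I$ annihilates constants and has range in $H^1_0$. So $\dot\Theta$ is well defined and bounded on $L^2$. For $u,v\in H^1(0,1)$,
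\[
\int u'\,(\dot\Theta^*-I)v=\int\bigl((\Theta-I)u\bigr)'v=-\int u\,(\Theta-I)^*v' .
\]
Thus $(\dot\Theta^*-I)v$ lies in $H^1_0$ and has derivative $(\Theta-I)^*v'$. Like $\Theta$, the operator $\dot\Theta^*$ is therefore bounded on $L^2$ and $H^1$ and preserves endpoint values.

It follows that $\Theta\otimes\Theta$, acting on extended fields, is bounded on $\cH^0(M)$ and $\cH^1(M)$. By interpolation it is bounded on $\cX^0(M)$. Likewise, $\dot\Theta^*\otimes\dot\Theta^*$ is bounded on $\cH^{1/2}(M^\perp)$, so $\dot\Theta\otimes\dot\Theta$ is bounded on $\cX^2(M)$. The pair $(\Theta\otimes\dot\Theta,\dot\Theta\otimes\Theta)$ is bounded on $L^2$. These three operators realize the identification. Exchanging $\cS$ and $\bar\cS$ bounds its inverse.

The identification commutes with $G_h$, so we may assume $\cS=\bar\cS$.

\emph{Step 3: lowest order.} It suffices to prove upper bounds, because the same argument applies to $G^{-1}$. Now $G_h$ agrees with the pointwise map $G$, except on the halves $T_l\subset T$ of the diagonal cells. These cells are squares. Let $\delta_l$ be their side lengths and $(\xi,\eta)\in[0,1]^2$ their local coordinates. On such a cell, the $L^2$ norm of a current is equivalent to the Euclidean norm of its fluxes. This settles $k=1$.

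For the other two cases, let $\lambda_l$ be scaled copies on the $T_l$ of one fixed polynomial, extended by zero. Suppose that $\sum c_l\lambda_l\in\cH^1$ whenever the $c_l$ lie in a given subspace. The squared $\cH^0$ and $\cH^1$ norms are then bounded by multiples of $\sum\delta_l^2|c_l|^2$ and $\sum|c_l|^2$. Interpolation gives
\begin{equation}\label{eq:bubble}
\Bigl\|\sum c_l\lambda_l\Bigr\|^2_{\cH^{1/2}}\lesssim\sum\delta_l|c_l|^2 .
\end{equation}

Let $k=0$. Let $g_l$ be the component in $\widehat M_1^\perp$ of the value of $\phi$ at the node $(\xi,\eta)=(1,0)$. On $T_l$,
\[
G_h\phi-G\phi=(1-\xi)\eta\,(\sigma+I)Gg_l,\qquad\widehat P^\perp\phi=(\xi-\eta)g_l .
\]
The first field takes values in $M_1$ and vanishes on the two legs of $T_l$. So \eqref{eq:bubble} applies, and
\[
\|G_h\phi-G\phi\|^2_{\cX^0}\lesssim\sum\delta_l|g_l|^2\simeq\sum\int_{T_l}\frac{\dist(\phi,\widehat M_1)^2}{d_1}\le\|\phi\|^2_{\cX^0}.
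\]

Let $k=2$, and let $q_l$ be the constant value of $\rho$ on $T_l$. There $G\rho-G_h\rho=(I-P^\perp)Gq_l\in M_1$. For $v\in\cH^{1/2}(M_\Gamma^\perp)$, Cauchy--Schwarz gives
\[
|\langle G\rho-G_h\rho,v\rangle|\lesssim\sum|q_l|\int_{T_l}\dist(v,M_1^\perp)\lesssim\Bigl(\sum\delta_l^3|q_l|^2\Bigr)^{1/2}\|v\|_{\cH^{1/2}} .
\]
Finally, test $\rho$ with $v=\sum\delta_l\bar q_l\lambda_l$, where $\lambda_l$ is the cubic bubble of $T_l$. Then $\langle\rho,v\rangle\simeq\sum\delta_l^3|q_l|^2$, while $\|v\|^2_{\cH^{1/2}}\lesssim\sum\delta_l^3|q_l|^2$ by \eqref{eq:bubble}. Hence $\sum\delta_l^3|q_l|^2\lesssim\|\rho\|^2_{\cX^2}$.

In both cases $G_h-G$ is uniformly bounded. Since $G$ is bounded, the proof is complete. \qed

\end{document}
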